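# From Periods to Precision: Approximation Schemes for Safety Stock Placement on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guaranteed Service Model (GSM) on an acyclic network with $n$ stages, treewidth $\omega$, and maximum replenishment time $M$ has an exact linear programming (LP) formulation of size $O(nM^{2\omega+2})$. We remove the pseudo-polynomial dependence on $M$, losing a factor $1+\varepsilon$ in cost and meeting every service constraint exactly. For the standard square-root costs, and for other concave costs that satisfy a power-type growth condition, our LP has size $n(\omega\log n/\varepsilon)^{O(\omega)}$. This is independent of $M$ and nearly linear in $n$ for fixed $\omega$ and $\varepsilon$. For arbitrary nonnegative costs and fixed $\omega$ and $\varepsilon$, the size is quasi-polynomial in $n$ and polylogarithmic in $M$. We also establish three limits. With square-root costs, exact optimization is NP-hard at treewidth two, and the exponent $O(\omega)$ is optimal under the Exponential Time Hypothesis. For concave costs without the growth condition, no fully polynomial approximation scheme exists at treewidth three unless P = NP.

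**Keywords:** inventory management • treewidth • approximation schemes • linear programming

## 1. Introduction

Deciding where to hold safety stock is a basic problem of supply chain design, and the Guaranteed Service Model (GSM) of Graves and Willems (2000) is a standard way to pose it. The problem is NP-hard on general acyclic networks (Lesnaia et al. 2005). Three lines of work bear on how network structure can make it tractable.

The first seeks exact solutions. With concave costs, trees can be solved in polynomial time (Lesnaia 2004). General networks can be solved by branch-and-bound, in exponential worst-case time (Humair and Willems 2011). Blaettchen et al. (2026, Theorem 2) give the best structural guarantee we know: an exact LP of size $O(nM^{2\omega+2})$ for any costs. That size is exponential in the bit length of $M$. At treewidth three, measuring time in days rather than weeks multiplies the bound by $7^8$. The treewidth algorithm of Fichte et al. (2026) for a related problem on difference constraints is also pseudo-polynomial.

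The second concerns the closely related time-cost tradeoff problem. Halman et al. (2009) obtain a fully polynomial-time approximation scheme (FPTAS) on series-parallel project networks, where a subnetwork is summarized by a single duration. On general networks, no constant ratio is achievable under the Unique Games Conjecture (Svensson 2012).

The third rounds the numbers in a dynamic program (DP) over a tree decomposition (Lampis 2014, Katsikarelis et al. 2017). Applied to service times, such rounding yields solutions that may miss the promised delivery times.

We also round, but we choose the grids so that every rounding error can be repaired by buying a little more stock. Our contributions are as follows.

- We give an LP relaxation over rounded differences of service times, with a procedure that recovers an exactly feasible solution (Section 3).
- For square-root and other regular concave costs, we obtain a $(1+\varepsilon)$-approximate LP of size $n(\omega\log n/\varepsilon)^{O(\omega)}$ (Theorem 1). To our knowledge, this is the first FPTAS for these costs at every fixed treewidth. For fixed $\varepsilon$, it is also fixed-parameter tractable in $\omega$ alone.
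- For arbitrary nonnegative costs, we obtain a $(1+\varepsilon)$-approximate LP that, for fixed $\omega$ and $\varepsilon$, is quasi-polynomial in $n$ and polylogarithmic in $M$ (Theorem 2).
- Under standard complexity assumptions, we show that Theorem 1 cannot be made exact, cannot have exponent $o(\omega)$, and cannot be extended to all concave costs (Theorem 3).

Complete proofs appear in the appendices.

## 2. The Guaranteed Service Model

### 2.1. The GSM as an Optimization Problem

Let $G=(V,E)$ be an acyclic directed graph with $n\ge2$ stages, whose underlying graph has treewidth at most $\omega\ge1$. Stage $j$ has processing time $T_j$, inbound service time $SI_j$, and outbound service time $S_j$. The data $T_j,\Gamma_j,M_j$ are integers in $[0,M]$, with $M\ge4$. We use formulation (2) of Blaettchen et al. (2026), writing costs in terms of the net replenishment time $\tau_j=SI_j+T_j-S_j$:

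$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_{j\in V}g_j(\tau_j)\\
\text{s.t. }&\tau_j\ge0,\quad 0\le S_j\le\Gamma_j,\quad 0\le SI_j\le M_j, &&j\in V,\\
&S_i\le SI_j, &&(i,j)\in E,
\end{aligned}\tag{1}
$$

with all variables integer. Thus $\tau_j\le\bar\tau_j:=M_j+T_j$. Times are encoded in binary. In our running times, evaluating a cost and performing arithmetic on cost values count as single operations.

Throughout, $0<\varepsilon\le1/2$. An *$\varepsilon$-formulation* is an LP with optimal value $\mathrm{LB}\le\mathrm{OPT}$, together with a feasible solution of (1) that costs at most $(1+\varepsilon)\mathrm{LB}$. Its size is the number of variables and constraints.

### 2.2. Cost Functions

We assume that costs are nonnegative. We may then also assume that **each $g_j$ is nondecreasing and $g_j(0)=0$.**

Indeed, raising $SI_j$ toward $M_j$ and lowering $S_j$ toward zero preserves feasibility and reaches every integer in $[\tau_j,\bar\tau_j]$. We can therefore replace $g_j(\tau)$ by $\min_{\tau\le\tau'\le\bar\tau_j}g_j(\tau')$. This takes one pass over the table of $g_j$ and is unnecessary if $g_j$ is already nondecreasing. We then subtract $g_j(0)$. Adding this nonnegative constant back preserves an $\varepsilon$-formulation.

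**Definition 1.** For $0<\alpha\le1$, the normalized costs are *$\alpha$-regular* if each $g_j$ is concave and nondecreasing on $[0,\infty)$ and
$$g_j(\delta\tau)\le\delta^\alpha g_j(\tau)\qquad\text{for all }\tau\ge0,\ 0\le\delta\le1.$$

The Graves–Willems costs $c_j\sqrt\tau$ are $\frac12$-regular, with no restriction on the coefficients $c_j\ge0$. So are $\sqrt{a_j\tau+b_j}-\sqrt{b_j}$ for $a_j,b_j\ge0$, linear costs, and sums of these. Regular costs are subadditive, because they are concave and vanish at zero.

### 2.3. Stock Vectors and Schedules

The *constraint graph* $N$ has vertices $SI_j$ and $S_j$ for $j\in V$, and an origin $o$. An arc $e=(u,v)$ of length $\ell_e$ represents the inequality
$$x_v-x_u\le\ell_e+y_e.\tag{2}$$
Each stage has a *stock arc* $(S_j,SI_j)$ of length $-T_j$, on which $y_e=y_j\ge0$. All other arcs have $y_e=0$. They are:

- $(SI_j,S_i)$, of length zero, for $(i,j)\in E$;
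- $(o,S_j)$ and $(o,SI_j)$, of lengths $\Gamma_j$ and $M_j$;
- $(S_j,o)$ and $(SI_j,o)$, of length zero.

Thus $N$ has $2n+1$ vertices and $m=O(\omega n)$ arcs.

We call $y$ a *stock vector* and write $c(y)=\sum_jg_j(y_j)$. For regular costs, its entries may be any nonnegative reals. For general costs, they must be integers with $y_j\le\bar\tau_j$. A *schedule* for $y$ on an arc set is a vector $x$ satisfying (2) on those arcs. A solution of (1) is an integer schedule on $N$ for $y=\tau$. The converse also holds without loss in cost.

**Lemma 1.** *If $y$ has a schedule on $N$, a feasible solution of (1) with cost at most $c(y)$ can be found in polynomial time.*

## 3. A Linear Program over Rounded Differences

### 3.1. An Illustrative Example

Consider one stage with square-root cost, processing time $T$, and delivery bound $T$. Its optimal cost is zero, attained by quoting exactly $T$. Rounding the quote up is infeasible, and rounding it down gives an infinite approximation ratio. The grid must therefore depend on the instance.

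Now suppose that a stock vector leaves a subnetwork $\Delta$ periods slower than a benchmark vector of similar cost. Adding 1% of the benchmark's stock closes at least 1% of this gap, for at most 10% of the benchmark's cost. It is thus enough to know $\Delta$ up to a small relative error. We build the LP around such benchmarks.

### 3.2. A Hierarchy of Subnetworks

For a rooted binary tree whose leaves are the arcs of $N$, let $A_t$ be the set of arcs below node $t$, and let $m_t=|A_t|$. The *boundary* $\partial_t$ consists of the vertices incident to arcs both inside and outside $A_t$.

**Lemma 2.** *In time $2^{O(\omega)}n^{O(1)}$, one can construct such a tree with $h=O(\log n)$ levels and all boundaries of size at most $k=O(\omega)$. In polynomial time, one can also find $b$ with $b\le\mathrm{OPT}\le nb$, together with a solution of cost at most $nb$.*

If $b=0$, we are done. Otherwise, let $h_t$ be the height of $t$, with leaves at height one, and let the root have depth zero. Set
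$$\gamma=\frac{\varepsilon}{8h},\qquad\eta=\frac{\gamma}{4k^2},\qquad\beta=\frac{\varepsilon b}{8m},\qquad U_t=2^{\operatorname{depth}(t)}nb.$$
Note that $(1+\gamma)^h\le1+\varepsilon/4\le5/4$. The *budgets* are $\beta,2\beta,4\beta,\ldots$, up to the first that exceeds $2^hnb$. There are $O(\log(n/\varepsilon))$ of them. Let $B(w)$ be the least budget that is at least $w$, so that $B(w)\le2w+\beta$.

A *link* of $t$ is an ordered pair $(u,v)$ of distinct boundary vertices such that $A_t$ contains a directed $u$–$v$ path. If $y$ has a schedule on $A_t$, let $d_t^y(u,v)$ be the shortest-path distance in $A_t$ under the lengths $\ell+y$. We use a standard fact about difference constraints (Dechter et al. 1991). A vector $x$ on $\partial_t$ extends to a schedule for such a $y$ if and only if
$$x_v-x_u\le d_t^y(u,v)\qquad\text{for every link }(u,v).\tag{3}$$
The extension can be chosen integer when $x$ and $y$ are integer.

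### 3.3. States, Certificates, and Benchmarks

Each link receives a finite *grid* $Z_t(u,v)\subset\mathbb Z$. For an integer vector $x$, let $[x]_t$ be the vector, indexed by links, obtained by rounding each $x_v-x_u$ up to its grid. It is undefined if some difference exceeds every point of its grid.

Working upward, we construct *states* $D$ at each node. Each state has a value $\operatorname{val}_t(D)$ and a *certificate*, which is a stock vector supported on $A_t$. We maintain two properties.

**(P1)** Let $y\le\bar\tau$ be an integer stock vector supported on $A_t$ with $c(y)\le U_t$, and let $x$ be an integer schedule for it on $A_t$. Then $[x]_t$ is a state of value at most $c(y)$.

**(P2)** The certificate $y$ of a state $D$ has a schedule on $A_t$, satisfies $d_t^y(u,v)\ge D_{uv}$ on every link, and has
$$c(y)\le(1+\gamma)^{h_t}\big(\operatorname{val}_t(D)+\beta m_t\big).$$

**Leaves.** Both ends of a leaf's arc lie in its boundary, so the leaf has exactly one link. An arc $e$ that is not a stock arc has the single grid point and state $\ell_e$, with value zero and certificate zero.

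For the stock arc of stage $j$, let $\tau^{(i)}$ be the largest integer at most $\bar\tau_j$ with $g_j(\tau^{(i)})\le\beta(1+\gamma)^i$. Here $i=0,1,\ldots$ runs until $\beta(1+\gamma)^i\ge U_t$. The grid points and states are the numbers $\tau^{(i)}-T_j$, with certificates $y_j=\tau^{(i)}$. Using the least index $i$ that produces a state, its value is zero if $i=0$ and $\beta(1+\gamma)^{i-1}$ otherwise.

**Internal nodes.** Let $t$ have children $t',t''$. An integer vector $x$ on $\partial_{t'}\cup\partial_{t''}\supseteq\partial_t$ is a *candidate* if $[x]_{t'}$ and $[x]_{t''}$ are states and the sum $w(x)$ of their values is at most $U_t$. Let $y^x$ be the sum of their certificates.

The two subnetworks share only boundary vertices. Hence, by (P2) and (3), $x$ extends to a schedule for $y^x$ on $A_t$. Moreover,
$$c(y^x)\le K(x):=(1+\gamma)^{h_t-1}\big(w(x)+\beta m_t\big).$$

Fix a link $(u,v)$ and a budget $B$ such that some candidate has $w(x)\le B$. Let $\lambda$ be the maximum of $x_v-x_u$ over these candidates, and let $y^\circ=y^x$ for a maximizer. The maximum is finite, because $x_v-x_u\le d_t^{y^x}(u,v)$ and there are finitely many vectors $y^x$. We call $(\lambda,y^\circ)$ the *benchmark* for this link and budget. If $B=B(w)$, then
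$$
\begin{gathered}
\ell(P)+y^\circ(P)\ge\lambda\quad\text{for every }u\text{–}v\text{ path }P\subseteq A_t,\\
c(y^\circ)\le2(1+\gamma)^{h_t-1}(w+\beta m_t).
\end{gathered}\tag{4}
$$
Benchmarks depend only on the children's states, so they are available when we choose the grids at $t$.

**Definition 2.** The grid $Z_t(u,v)$ is *adequate* if, for every candidate $x$, there are a grid point $\zeta\ge x_v-x_u$ and a stock vector $y\ge y^x$ supported on $A_t$ such that
$$d_t^y(u,v)\ge\zeta,\qquad c(y)\le c(y^x)+4\eta K(x).$$
We call $y$ an *upgrade* of $y^x$.

Given adequate grids, the states at $t$ are the vectors $[x]_t$ of candidates. The value of a state is the least $w(x)$ among candidates that produce it. Its certificate is the coordinatewise maximum of $y^x$ and its upgrades, one for each link, for a minimizing $x$.

### 3.4. The LP Formulation

Let $\Pi_t$ be the set of *transitions* $\pi=([x]_t,[x]_{t'},[x]_{t''})$ arising from candidates at $t$. The root has no links, so its only possible state is the empty vector. Following the usual passage from a DP to an LP (Martin et al. 1990), consider

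$$
\begin{aligned}
\min\ &\sum_{t\text{ leaf}}\ \sum_D\operatorname{val}_t(D)\,r_D^t\\
\text{s.t. }&\sum_{\pi\in\Pi_t:\,\pi_a=D}s_\pi^t=r_D^a
&&t\text{ internal},\ a\in\{t,t',t''\},\ D\text{ a state of }a,\\
&r^{\mathrm{root}}_{\emptyset}=1,\qquad s\ge0.
\end{aligned}\tag{5}
$$

**Proposition 1.** *Suppose that all internal grids are adequate and that every grid has at most $R$ points. Then (5) gives an $\varepsilon$-formulation of size $O(m(3k^2R+1)^{2k})$. Apart from computing grids and upgrades, it is constructed and solved in time polynomial in this bound and $\log M$.*

Property (P1) makes the LP a relaxation, and (P2) supplies the feasible solution. The exponent is linear in $k$, although there can be order $k^2$ links, because a transition is determined by a cell of a hyperplane arrangement in dimension at most $2k$.

## 4. Approximating the GSM on a Network with Bounded Treewidth

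It remains to construct small adequate grids.

### 4.1. Regular Concave Costs

**Theorem 1.** *If $G$ has treewidth at most $\omega$ and the costs are $\alpha$-regular, then the GSM has an $\varepsilon$-formulation of size*
$$n\left(\frac{\omega\log n}{\varepsilon}\right)^{O(\omega/\alpha)}.$$
*It can be constructed and solved in time $(\omega\log n/\varepsilon)^{O(\omega/\alpha)}\operatorname{poly}(n,\log M)$.*

**Remark 1.** For fixed $\alpha$, the size is at most $(\omega/\varepsilon)^{O(\omega)}n^{1+o(1)}$. If $\omega\ge\sqrt{\log n}$, then $\log n\le\omega^2$. Otherwise, $(\log n)^{O(\omega)}=n^{o(1)}$.

The proof, in Appendix B, has two steps. First, the argument of Section 3.1 allows geometric rounding of the gap to a benchmark. This alone would need a number of grid points that grows with $\log M$. Second, only a few time scales can carry a substantial share of the benchmark's cost. A truncated copy of the benchmark crosses the remaining scales cheaply, so they need no grid points.

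### 4.2. Arbitrary Nonnegative Costs

**Theorem 2.** *If $G$ has treewidth at most $\omega$ and the costs are nonnegative, then the GSM has an $\varepsilon$-formulation of size*
$$(n/\varepsilon)^{O(\omega^6\log^3n/\varepsilon)}\,(\log M)^{O(\omega)}.$$
*For nondecreasing costs, it can be constructed and solved within a bound of the same form. Other costs require an additional $O(nM)$ pass over their tables.*

A small fraction of a benchmark need no longer be cheap. Appendix C therefore uses a dichotomy. If every nearly critical path has many arcs on which some benchmark holds more stock, then there is a cheap cut along which to add stock. Otherwise, one such path has few of these arcs, and its length is close to a short sum of known numbers. We put those sums in the grid.

## 5. Theoretical Advantages and Limits of Our Approach

### 5.1. Limits to Further Improvement

**Theorem 3.**

*(a) With square-root costs, solving (1) exactly is NP-hard on networks of treewidth two.*

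*(b) Assume the Exponential Time Hypothesis (ETH). With square-root costs, no algorithm finds a $(1+\varepsilon)$-approximate solution in time $F(\omega)(nM/\varepsilon)^{o(\omega)}$, for any computable $F$.*

*(c) With the concave nondecreasing costs $c_j\min\{\tau,1\}$, there is no FPTAS on networks of treewidth three unless P = NP.*

Part (a) shows that approximation is necessary for a running time polynomial in $\log M$. Part (b) shows that the exponents in Theorem 1 and in the exact LP of Blaettchen et al. (2026) are optimal up to a constant factor. Part (c) shows that concavity cannot replace regularity.

### 5.2. Improvements on Previous Solution Approaches

**Table 1.** Guarantees for the GSM and the related time-cost tradeoff problem

| Source | Networks | Costs | Ratio | Complexity |
|---|---|---|---|---|
| Lesnaia (2004) | Trees | Concave | $1$ | Time $O(n^3)$ |
| Halman et al. (2009) | Series-parallel projects | Monotone | $1+\varepsilon$ | FPTAS |
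| Blaettchen et al. (2026) | Treewidth $\omega$ | Arbitrary | $1$ | Size $O(nM^{2\omega+2})$ |
| Theorem 1 | Treewidth $\omega$ | $\alpha$-regular | $1+\varepsilon$ | Size $n(\omega\log n/\varepsilon)^{O(\omega/\alpha)}$ |
| Theorem 2 | Treewidth $\omega$ | Nonnegative | $1+\varepsilon$ | Size $2^{\operatorname{polylog}n}\operatorname{polylog}M$ for fixed $\omega,\varepsilon$ |

The exact LP remains preferable when $M$ is small. Our bounds are asymptotic, and we have not optimized the constants or tested the method computationally. Also, constructing (5) already solves it by DP, so the LP serves as a compact certificate of the lower bound.

### 5.3. Applying Our Approach to Project Scheduling

Blaettchen et al. (2026) observe that the deadline version of the discrete time-cost tradeoff problem has the form (1). Let $T_j$ be the longest duration of activity $j$, and set $\Gamma_j$ and $M_j$ to the deadline. Let $g_j(\tau)$ be the least cost of a mode with duration at most $T_j-\tau$, with a prohibitive finite cost if there is none. Theorem 2 then gives a quasi-polynomial approximation scheme on precedence networks of bounded treewidth, with the deadline met exactly.

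## 6. Conclusion

On networks of bounded treewidth, fine time resolution makes the GSM hard to solve exactly but does not prevent efficient approximation. For square-root costs, a nearly linear-size LP, independent of $M$, determines the optimal cost to any fixed accuracy. For arbitrary nonnegative costs, our scheme is quasi-polynomial. Whether that case admits a polynomial-time approximation scheme remains open.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Compute a schedule $x$ with $x_o=0$ by shortest paths. If $y$ is integer, take $x$ integer. Then $SI_j+T_j-S_j\le y_j$ for all $j$, and the bounds and precedence constraints hold.

If $y$ is fractional, the costs are concave, and we use threshold rounding (Bertsimas et al. 1999). Replace each $x_v$ by $\lfloor x_v+\theta\rfloor$, with one common $\theta$ uniform on $[0,1)$. Each difference becomes its floor or ceiling and keeps its mean. In particular, the bounds and precedence constraints are preserved.

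If $SI_j+T_j-S_j$ was nonpositive, it remains so. Otherwise it remains nonnegative, and Jensen's inequality bounds its expected cost by $g_j(y_j)$. Charging zero for negative net times, the best of the at most $2n+1$ distinct roundings therefore costs at most $c(y)$.

In both cases, finish by lowering $S_j$ to $SI_j+T_j$ whenever it exceeds that value. This gives $\tau_j=0$ and violates no constraint. ∎

**Proof of Lemma 2.** A tree decomposition of $G$ of width at most $2\omega+1$ can be computed in time $2^{O(\omega)}n$ (Korhonen 2021). Replace each stage in each bag by its two variables, as in Blaettchen et al. (2026, Proposition 3), and add $o$. This gives a decomposition of $N$. A decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and depth $O(\log n)$ (Bodlaender and Hagerup 1998).

Assign each arc to one bag containing its ends. At each bag, form a balanced binary tree on its assigned arcs and join it to the trees of the at most two child bags. Delete empty subtrees and suppress nodes with one child. The height is $O(\log n)$. Each $A_t$ is a union of arcs assigned to one bag and entire child subtrees of that bag. Thus $\partial_t$ lies in that bag.

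For $b\ge0$, let $y_j(b)$ be the largest integer at most $\bar\tau_j$ with $g_j(y_j(b))\le b$. Choose the least $b$ for which $y(b)$ has a schedule on $N$. It equals some $g_j(\tau)$, so it can be found by one binary search for each $j$. The largest stage cost in an optimal solution is an admissible choice, which gives $b\le\mathrm{OPT}$. Lemma 1 gives a solution of cost at most $nb$. ∎

**Proof of Proposition 1.**

*Step 1: The invariants.* At a leaf that is not a stock arc, both properties are immediate. At a stock leaf, (P2) follows from the definition of $\tau^{(i)}$. For (P1), take the least $i$ with $g_j(y_j)\le\beta(1+\gamma)^i$. Then $y_j\le\tau^{(i)}$, so $[x]_t$ is a state of index at most $i$. Its value is at most $g_j(y_j)$.

At an internal node, let $x,y$ be as in (P1). Since $U_{t'},U_{t''}\ge U_t$, induction shows that the restriction of $x$ is a candidate with $w(x)\le c(y)$. Adequacy ensures that $[x]_t$ is defined, which proves (P1).

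For (P2), increasing stock preserves schedules and cannot decrease distances. The certificate therefore meets every link's requirement. Each of its coordinates comes from $y^x$ or from one of at most $k^2$ upgrades. Hence its cost is at most
$$c(y^x)+4k^2\eta K(x)\le(1+\gamma)K(x),$$
as required.

*Step 2: The LP value.* Applying (P1) to an optimal solution shows that the root has a state, of value $\mathrm{LB}\le\mathrm{OPT}$. Every transition satisfies
$$\operatorname{val}_t(\pi_t)\le\operatorname{val}_{t'}(\pi_{t'})+\operatorname{val}_{t''}(\pi_{t''}).$$
Multiply by $s_\pi^t$ and sum over all transitions and internal nodes. The sum telescopes and shows that the objective of (5) is at least $\mathrm{LB}$. Following minimizing transitions down from the root gives a binary solution of value $\mathrm{LB}$.

*Step 3: The feasible solution.* Let $y$ be the root certificate. Lemma 1 gives a feasible solution of cost at most $c(y)$, so $b\le c(y)$. By (P2),
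$$c(y)\le(1+\varepsilon/4)(\mathrm{LB}+\varepsilon b/8)\le(1+\varepsilon/4)\mathrm{LB}+\frac{\varepsilon}{4}c(y).$$
Thus $c(y)\le(1+\varepsilon)\mathrm{LB}$.

*Step 4: Size and time.* The transition of a candidate is determined by its position relative to the hyperplanes $x_v-x_u=\zeta+\frac12$, where $\zeta$ ranges over the grids of $t,t',t''$. There are at most $3k^2R$ such hyperplanes, in dimension at most $2k$. They form at most $(3k^2R+1)^{2k}$ cells. Summing over the fewer than $m$ internal nodes gives the size bound.

The integer points of a cell are described by a system of difference constraints. We enumerate the cells that contain integer points by inserting one hyperplane at a time and testing feasibility with shortest paths. The same procedure, using only the children's grids, yields the benchmarks, since maximizing $x_v-x_u$ over such a system is a shortest-path problem. ∎

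## Appendix B. Proof of Theorem 1

Let $\rho$ be the least power of two with $\rho^{-\alpha}\le\eta$. Then $\rho\ge2$ and $g_j(\tau/\rho)\le\eta g_j(\tau)$ for all $j$ and $\tau$.

**Lemma 3.** *For any stock vector $y^\circ$, one can construct a set $\mathcal R\subset[0,\infty)$ that contains zero, has $O(\eta^{-1}\rho\log(n\rho))$ elements, and has the following property. Given $\Delta>0$, let $\Delta'$ be the largest element of $\mathcal R$ not exceeding $\Delta$. There is a vector $0\le\theta\le y^\circ$ with $c(\theta)\le2\eta c(y^\circ)$ such that every simple path $P$ satisfies*
$$\theta(P)\ge\min\{\Delta,y^\circ(P)\}-\Delta'.\tag{6}$$

**Proof.** Give each positive value $q$ the mass $\sum_{j:\,y_j^\circ=q}g_j(q)$. Scan the values in increasing order. Declare the current value a *pivot* when the mass accumulated since the preceding pivot, including the current mass, exceeds $\eta c(y^\circ)$. There are at most $1/\eta$ pivots, and any interval without a pivot has mass at most $\eta c(y^\circ)$.

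Let $\mathcal R$ contain zero and all numbers $a2^i$, with integers $\rho\le a<2\rho$ and $i\in\mathbb Z$, that lie in $[q/(2\rho),2nq]$ for some pivot $q$. Each interval $[z,2z)$ contains $\rho$ numbers of this form, which gives the size bound.

*Case 1: $q/\rho\le\Delta\le2nq$ for some pivot $q$.* The largest number of the form $a2^i$ not exceeding $\Delta$ is at least $(1-1/\rho)\Delta\ge q/(2\rho)$. It therefore belongs to $\mathcal R$, and $\Delta'\ge(1-1/\rho)\Delta$. Take $\theta=y^\circ/\rho$, which costs at most $\eta c(y^\circ)$. With $\mu=\min\{\Delta,y^\circ(P)\}$, we have $\theta(P)\ge\mu/\rho\ge\mu-\Delta'$.

*Case 2: Every pivot satisfies $q>\rho\Delta$ or $2nq<\Delta$.* If $2nq<\Delta$, then $\mathcal R$ contains a power of two in $[nq,2nq]$, so $q\le\Delta'/n$. Consequently, $(\Delta'/n,\rho\Delta]$ contains no pivot. Set
$$\theta_j=\begin{cases}\min\{y_j^\circ,\Delta\},&y_j^\circ>\Delta'/n,\\0,&\text{otherwise.}\end{cases}$$
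The omitted coordinates of $y^\circ$ sum to at most $\Delta'$. Hence $\theta(P)\ge\min\{\Delta,y^\circ(P)-\Delta'\}$, which implies (6).

The coordinates with $y_j^\circ\in(\Delta'/n,\rho\Delta]$ contribute at most $\eta c(y^\circ)$ to $c(\theta)$. Those with $y_j^\circ>\rho\Delta$ have $\theta_j\le y_j^\circ/\rho$ and contribute at most another $\eta c(y^\circ)$. ∎

**Proof of Theorem 1.** For each benchmark $(\lambda,y^\circ)$ of a link $(u,v)$, put the integers $\lfloor\lambda-r\rfloor$, $r\in\mathcal R$, into $Z_t(u,v)$. Here $\mathcal R$ is the set that Lemma 3 gives for $y^\circ$.

To prove adequacy, take a candidate $x$ and the benchmark with budget $B(w(x))$. Then $\Delta=\lambda-(x_v-x_u)\ge0$. If $\Delta=0$, use $\zeta=\lambda$ and $y=y^x$. Otherwise, take $\Delta'$ and $\theta$ from Lemma 3, and set
$$\zeta=\lfloor\lambda-\Delta'\rfloor\ge x_v-x_u,\qquad y=y^x+\theta.$$

Let $P\subseteq A_t$ be a simple $u$–$v$ path. Its length under $\ell+y^x$ is at least $\lambda-\Delta$, because $x$ extends to a schedule. By (4), this length is also at least $\ell(P)\ge\lambda-y^\circ(P)$. Inequality (6) now gives
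$$\ell(P)+y(P)\ge\lambda-\min\{\Delta,y^\circ(P)\}+\theta(P)\ge\lambda-\Delta'\ge\zeta.$$
Subadditivity and (4) give
$$c(y)-c(y^x)\le c(\theta)\le2\eta c(y^\circ)\le4\eta K(x).$$
The grid is therefore adequate.

Internal grids have $O(\eta^{-1}\rho\log(n\rho)\log(n/\varepsilon))$ points, and leaf grids have $O(\gamma^{-1}\log(n/\varepsilon))$. Since $\rho\le2\eta^{-1/\alpha}$, we may take $R=(\omega\log n/\varepsilon)^{O(1/\alpha)}$.

Grids and upgrades are computed in time polynomial in $n$, $R$, and $\log M$. In particular, each level at most doubles the largest stock entry and adds at most $\log_2\rho$ binary places. Proposition 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2

Our upgrades only replace a coordinate by a larger coordinate of an existing benchmark. By induction, every stock entry on $A_t$ is therefore one of that arc's leaf values $\tau^{(i)}$. Thus $\ell_e+y_e$ is a leaf grid point in $[-M,M]$ for every arc $e\in A_t$.

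Fix an internal node $t$ and a link $(u,v)$, and put $\Lambda=\lceil2k^2h/\eta\rceil$. Let $\mathcal L$ contain all leaf grid points and all benchmark values $\lambda$ strictly below $t$. Let $\Xi$ be the set of sums of at most $2\Lambda hk$ elements of $\mathcal L$, with repetition allowed. Define
$$Z_t(u,v)=\{-2nM\}\cup\{\xi-i\sigma:\ \xi\in\Xi,\ i\in\{0,\ldots,8n\},\ \sigma\in\{1,2,4,\ldots\},\ \sigma\le8nM\}.$$

To prove adequacy, fix a candidate $x$. Write $y=y^x$ and $z=x_v-x_u$, and extend $x$ to an integer schedule for $y$ on $A_t$. Simple paths have at most $2n$ arcs, so their lengths lie in $[-2nM,2nM]$. If $z\le-2nM$, take $\zeta=-2nM$ and leave $y$ unchanged. Assume from now on that $z>-2nM$.

The *slack* of an arc $e=(a,a')$ is $\ell_e+y_e-(x_{a'}-x_a)\ge0$. The length of a $u$–$v$ path is $z$ plus its total slack. On a simple path, this total is at most $4nM$.

*Step 1: Active benchmarks.* Let $s$ be an internal proper descendant of $t$, and let $w_s$ be the cost of $y$ on $A_s$. Then
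$$w_s\le K(x)\le\tfrac54(U_t+\beta m)\le2U_t\le U_s.$$
By (P1) at the children of $s$, the restriction of $x$ is a candidate at $s$ whose children's values sum to at most $w_s$. For each link $(a,a')$ of $s$, the benchmark with budget $B(w_s)$ therefore exists and satisfies
$$x_{a'}-x_a\le\lambda.\tag{7}$$
Call these benchmarks *active*. The sets $A_s$ at any one depth are disjoint. By (4), the total cost of the active benchmarks is at most
$$\tfrac52k^2h\big(c(y)+\beta m_t\big)\le5k^2hK(x).\tag{8}$$

Let $\sigma\ge1$ be a power of two. Call an arc *tight* if its slack is less than $\sigma$. Let $p_e$ count the active benchmarks with $y_e^\circ\ge y_e+\sigma$. Call $\sigma$ *light* if some simple $u$–$v$ path of tight arcs has total $p$-weight less than $\Lambda$. Every $\sigma>4nM$ is light, because then all arcs on a simple $u$–$v$ path are tight and $p=0$.

*Step 2: If $\sigma$ is not light, we can raise the distance to at least $z+\sigma$ at extra cost at most $4\eta K(x)$.* We use the layering argument familiar from length-bounded cuts (see Baier et al. 2010).

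Let $\psi(a)$ be the least $p$-weight of a tight path from $u$ to $a$, or infinity if there is none. Then $\psi(v)\ge\Lambda$. For $i=0,\ldots,\Lambda-1$, let $F_i$ consist of the tight arcs $(a,a')$ with $\psi(a)\le i<\psi(a')$. Each $F_i$ meets every tight $u$–$v$ path, and an arc $e$ belongs to at most $p_e$ of these sets.

An arc with $p_e>0$ is a stock arc; write $g_e$ for its cost function. Let $\hat y_e$ be the smallest active benchmark coordinate on $e$ that is at least $y_e+\sigma$. By monotonicity, $p_eg_e(\hat y_e)$ is at most the total that the active benchmarks spend on $e$. By (8), some $F_i$ satisfies
$$\sum_{e\in F_i}g_e(\hat y_e)\le\frac{5k^2hK(x)}{\Lambda}\le4\eta K(x).$$
Raise $y_e$ to $\hat y_e$ on this set. Every $u$–$v$ path now contains an arc of slack at least $\sigma$, as claimed.

*Step 3: If $\sigma$ is light, some $\xi\in\Xi$ lies in $[z,z+4n\sigma]$.* Let $P$ be a path witnessing lightness. It has fewer than $\Lambda$ arcs with $p_e>0$. In the hierarchy, mark $t$, the leaves of these arcs, and all nodes between them and $t$. At most $\Lambda h$ nodes are marked.

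Call the marked leaves and the unmarked children of marked nodes *parts*. There are at most $2\Lambda h$ parts, and their arc sets partition $A_t$. Split $P$ into maximal subpaths that each lie in one part. The ends of each subpath belong to the boundary of its part, so they form a link. Because $P$ is simple, each part contains at most $k$ subpaths.

Consider a subpath $Q$ from $a$ to $a'$. If its part is a leaf $e$, then $\ell_e+y_e\in\mathcal L$ exceeds $x_{a'}-x_a$ by an amount in $[0,\sigma)$. Otherwise its part is unmarked, so $p_e=0$ throughout $Q$. For the active benchmark of $(a,a')$, inequalities (7) and (4) give
$$x_{a'}-x_a\le\lambda\le\ell(Q)+y^\circ(Q)\le\ell(Q)+y(Q)+|Q|\sigma\le x_{a'}-x_a+2|Q|\sigma.$$
Summing these elements of $\mathcal L$ over the at most $2\Lambda hk$ subpaths, and using $|P|\le2n$, proves the claim.

*Step 4: Adequacy.* Let $\sigma\le8nM$ be the least light power of two, and take $\xi$ from Step 3. If $\sigma=1$, then $z$ is itself a grid point and $y$ needs no change. Otherwise, one of the grid points $\xi-i\sigma/2$, $0\le i\le8n$, lies in $[z,z+\sigma/2]$. Since $\sigma/2$ is not light, Step 2 supplies an upgrade that reaches this point. The upgrade is computed by shortest paths.

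Finally, $|\mathcal L|=(n/\varepsilon)^{O(1)}$ and $\Lambda hk=O(\omega^5\log^3n/\varepsilon)$. We may therefore take
$$R=(n/\varepsilon)^{O(\omega^5\log^3n/\varepsilon)}\log M.$$
Proposition 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Parts (a) and (b) use a common construction. Take an acyclic multigraph on *events* $0,\ldots,\kappa+1$. Event $0$ is a source with out-degree $\nu$, event $\kappa+1$ is a sink, and every other event has equal in-degree and out-degree. Each arc carries a nonempty list of positive integers. Each event has an integer window within $[0,d]$, equal to $\{0\}$ at the source and $\{d\}$ at the sink.

A *timing* chooses an integer $x_p$ in each window such that, for every arc $(p,p')$, the difference $x_{p'}-x_p$ is the sum of a sublist of that arc's list. By the degree condition, these differences sum to $\nu d$. Let $C$ be the sum of all list entries minus $\nu d$. If $C<0$, no timing exists, so assume $C\ge0$.

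**Lemma 4.** *One can construct in polynomial time a GSM instance with square-root costs and treewidth at most $\max\{2,\kappa+1\}$ such that a timing gives a solution of cost $C$, and any solution of cost less than $C+1/3$ gives a timing.*

**Proof.** Call a stage *rigid* if its cost is $(C+1)\sqrt\tau$. In a solution of cost less than $C+1/3$, rigid stages have $\tau=0$. A *junction* is a rigid stage with processing time zero. Its two service times then have a common value, denoted by $x$.

Represent each event by a junction, with $\Gamma$ equal to the upper end of its window. Give it a private rigid supplier whose processing time is the lower end of the window.

For an arc $(p,p')$ with list $a_1,\ldots,a_r$, create a path of junctions $p=J_0\to J_1\to\cdots\to J_r=p'$. In parallel with each arc $J_{i-1}\to J_i$, add a stage with processing time $a_i$ and cost $\sqrt{a_i\tau}$. Set all remaining service-time bounds to $d$. Each such chain is series-parallel between its two events, so a central bag containing all events gives the treewidth bound.

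Given a timing, let $\delta_i=x_{J_i}-x_{J_{i-1}}$ be $a_i$ on the chosen sublist and zero elsewhere. Give stage $i$ net replenishment time $a_i-\delta_i$, which costs $a_i-\delta_i$. The total cost is $C$.

Conversely, consider a solution of cost less than $C+1/3$. Event times lie in their windows, $\delta_i\ge0$, and $\tau_i\ge a_i-\delta_i$. The quantity
$$\sqrt{a_i\tau_i}+\delta_i-a_i$$
is nonnegative, and it exceeds $1/3$ unless $\delta_i\in\{0,a_i\}$. Indeed, it is at least one if $\delta_i>a_i$. If $1\le s:=a_i-\delta_i<a_i$, it is at least $\sqrt{s(s+1)}-s\ge\sqrt2-1$.

Summed over all list entries, these quantities equal the solution's cost minus $C$. Hence every $\delta_i\in\{0,a_i\}$, and the event times form a timing. ∎

**Proof of (a).** Take $\kappa=0$ and a single arc. A timing exists exactly when some sublist sums to $d$, which is Subset Sum. ∎

**Proof of (b).** Under ETH, finding a clique of size $\kappa$ in a graph on $\{1,\ldots,q\}$ cannot be done in time $F(\kappa)q^{o(\kappa)}$ for any computable $F$ (Chen et al. 2006). We may assume that $2\le\kappa\le q$ and that the graph has an edge. We encode vertices by a Sidon set, as Fichte et al. (2026) do for temporal constraints.

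Let $\phi(i)=i+qi^2$. For $i<j$, the difference $\phi(j)-\phi(i)$ determines $(i,j)$: its residue modulo $q$ gives $j-i$, after which its value gives $j+i$.

Put $H=2\phi(q)$ and $d=(\kappa+1)H$. For $1\le p\le\kappa$, give event $p$ the window $[pH,pH+H/2]$. Create the following arcs:

- $(0,p)$, with the entries $pH+\phi(i)$ for all vertices $i$;
- $(p,p')$ for $1\le p<p'\le\kappa$, with the entries $(p'-p)H+\phi(j)-\phi(i)$ for all adjacent $i<j$.

Balance the degrees by adding arcs from the source or to the sink, each with a list of $d$ ones. These arcs impose no restriction on a timing.

On an original arc $(p,p')$, the windows force $0<x_{p'}-x_p<2(p'-p)H$, while every entry is at least $(p'-p)H$. Exactly one entry must therefore be chosen. A timing thus has $x_p=pH+\phi(v_p)$ for pairwise adjacent vertices $v_1<\cdots<v_\kappa$. Conversely, each such clique gives a timing.

The resulting $n$, $M$, and $C$ are polynomial in $q$, and the treewidth is at most $\kappa+1$. If a clique exists, an approximation with $\varepsilon=1/(4C+4)$ costs less than $C+1/3$ and reveals one. The proposed running time would contradict ETH. ∎

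**Proof of (c).** Take a Partition instance $a_1,\ldots,a_r$ with total $2s$, and put $H=2s$. Rigid stages now cost $(r+1)\min\{\tau,1\}$. Create junctions $P_0,\ldots,P_r$ and $Q_0,\ldots,Q_r$.

Between $P_{i-1}$ and $P_i$, place two parallel stages: a rigid stage with processing time $H$, and a stage $X_i$ with processing time $H+a_i$ and cost $\min\{\tau,1\}$. Do the same between $Q_{i-1}$ and $Q_i$, calling the second stage $Y_i$. Add the arc $X_i\to Y_i$, and set all service-time bounds to $rH+s$.

Concatenate, over $i$, the bags
$$\{P_{i-1},Q_{i-1},X_i,P_i\},\qquad\{Q_{i-1},X_i,P_i,Y_i\},\qquad\{Q_{i-1},P_i,Y_i,Q_i\}.$$
Attaching a bag of size three for each parallel rigid stage gives a tree decomposition of width three.

In a solution of cost at most $r$, no rigid stage holds stock. If neither $X_i$ nor $Y_i$ held stock, a path through both would force $S_{Q_r}\ge(r+1)H>rH+s$. Hence exactly one of them holds stock, for each $i$. Let $I$ be the set of indices for which $X_i$ holds none. The bounds at $P_r$ and $Q_r$ give $\sum_{i\in I}a_i\le s$ and $\sum_{i\notin I}a_i\le s$, so $I$ is a partition.

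Conversely, given a partition $I$, let $Y_i$ for $i\in I$ and $X_i$ for $i\notin I$ quote outbound time zero. Schedule all other stages as early as possible without stock. This solution is feasible and costs $r$.

All costs are integers, so an FPTAS run with $\varepsilon=1/(r+1)$ would decide Partition in polynomial time. ∎
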